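# Counterflow networks: Globally Lipschitz recovery with the optimal constant for general convex regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex regularization recovers structured signals from few measurements, and neural networks that imitate convex solvers inherit its guarantees. These guarantees describe the effect of noise near the measurements of a structured signal. They do not bound the Lipschitz constant of the reconstruction map. Lipschitz decoders exist by Kirszbraun's extension theorem, but this gives no efficient algorithm. We show that global stability costs essentially nothing in accuracy and only polynomial time. For any measurement matrix, any seminorm regularizer or convex constraint, and any $\tau,\delta>0$, we construct a $(1+\delta)\tau$-Lipschitz decoder that is exact on the signals which the ideally tuned convex program recovers with noise amplification at most $\tau$. The factor $\tau$ cannot be reduced in general. The same guarantee holds, up to an error $\epsilon$, for an explicit network of size polynomial in $\log(1/\epsilon)$ whose Lipschitz constant is certified by the product of the spectral norms of its weights. The construction is a restart scheme in which the estimate passes from coarse stages to fine ones, while the measurements pass in the opposite direction.

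## 1 Introduction

Many tasks in statistical learning and imaging reduce to the following problem:

$$\text{Estimate } x\in\mathbb R^N \text{ from } y=Ax+e\in\mathbb R^m.$$

The matrix $A$ is known, the noise $e$ is not, and often $m\ll N$. The standard approach is to choose a convex regularizer $R$, such as the $\ell^1$-norm, total variation or the nuclear norm, and to seek a vector that fits the data and has small $R$. Its analysis [8, 12] rests on inequalities of the form

$$\|z-x\|\le\tau\|A(z-x)\|+\zeta\qquad\text{for all } z \text{ with } R(z)\le R(x). \tag{1}$$

Here $\tau$ measures the amplification of noise, and $\zeta$ measures how far $x$ is from being structured. Throughout, $\|\cdot\|$ is the Euclidean norm or the spectral norm.

### 1.1 Neural networks built from convex programs

Trained reconstruction networks can be very sensitive to small changes in $y$ [3]. This has led to constructions of networks with provable guarantees. Colbrook, Antun and Hansen [11], Colbrook [10], and Neyra-Nesterenko and Adcock [20] unroll restarted first-order methods. They obtain networks $\mathcal N$ of depth proportional to $\log(1/\epsilon)$ with

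$$\|\mathcal N(Ax+e)-x\|\lesssim\tau\|e\|+\zeta+\epsilon. \tag{2}$$

### 1.2 Robustness at a signal and stability everywhere

The bound (2) compares an output with a structured signal. It does not make $\|\mathcal N(y)-\mathcal N(y')\|$ proportional to $\|y-y'\|$. Bamberger, Heckel and Krahmer [5] point out that networks satisfying such bounds may still have very large local Lipschitz constants.

Convex programs have the same weakness. Take $A=\operatorname{diag}(1,\eta)$ with $0<\eta<1$, and $R=\|\cdot\|_1$. Every multiple of $(1,0)$ satisfies (1) with $\tau=\sqrt2$ and $\zeta=0$. Yet basis pursuit is the map $A^{-1}$, whose Lipschitz constant is $1/\eta$.

A stable decoder does exist. Suppose that $x$ and $x'$ both satisfy (1) with $\zeta=0$. Applying (1) at the one with the larger value of $R$ gives $\|x-x'\|\le\tau\|Ax-Ax'\|$. By Kirszbraun's theorem [16], the map $Ax\mapsto x$ therefore extends to a $\tau$-Lipschitz map on $\mathbb R^m$.

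Extension theorems are how Wu and Verdú [26] and Cohen, DeVore, Petrova and Wojtaszczyk [9] obtain Lipschitz decoders, and they do not yield efficient algorithms. Explicit formulas for the extension [4, 6] optimize over the set of signals, which is nonconvex. Algorithms for finite sets [27] take time polynomial in the number of points, which here would be exponential.

### 1.3 Contributions and related work

We address the following question: *can everything that convex regularization recovers robustly be recovered by an efficiently computable, globally Lipschitz map, and with the same constant?* We also ask whether the map can be a network whose stability is evident from its weights.

The answer to both questions is yes, up to a factor $1+\delta$ in the constant. We make no assumption on $A$, and the guarantee holds separately for each signal. Thus recovery theorems of the form (1) transfer directly to Lipschitz decoders. This includes redundant analysis models under the null space property alone, and arbitrary norms with Gaussian measurements down to the phase transition. To our knowledge, no polynomial-time decoder was known that has a dimension-free Lipschitz constant for general regularizers, or that approaches the constant $\tau$.

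Sensitivity analysis of convex programs, as in [7], gives local Lipschitz bounds under conditions on the solution at hand. Architectures with a prescribed Lipschitz bound are also known [2, 14, 18, 22]. They carry no recovery guarantee of the form (2), and norm constraints on the weights can severely restrict expressivity [2]. Our result shows that such constraints lose essentially nothing relative to convex regularization.

We use several existing ideas. Smoothing is due to Nesterov [19]. Reducing the smoothing parameter geometrically in sparse recovery comes from [23], and from [20] for inexact models. We couple our stages by a nonlinear version of Redheffer's cascade of scattering elements [21]. The error analysis is a cone-invariance argument of the kind used for inertial manifolds [17], and the individual layers have the form used in [14, 18]. The new point is that one indefinite quadratic form, tracked along a two-way restart scheme, controls both the error and the Lipschitz constant.

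### 1.4 Outline

Section 2 states and discusses the results. Section 3 introduces the restart scheme and analyzes it, and Section 4 turns it into a network. The proofs are completed in Section 5. Section 6 gives applications, and Section 7 lists open problems.

## 2 Results and discussion

### 2.1 Main results: optimally stable decoders and networks

We work over $\mathbb R$, and write $\operatorname{prox}_f(v)=\operatorname{argmin}_w\{f(w)+\frac12\|w-v\|^2\}$.

**Assumption 1.** The regularizer is $R(x)=h(Wx)$, where $W\in\mathbb R^{M\times N}$ and $h:\mathbb R^M\to\mathbb R$ is convex and $1$-Lipschitz. Moreover,

$$\operatorname{dist}\big(z,\{w:R(w)\le R(x)\}\big)\le(R(z)-R(x))_+\qquad\text{for all }x,z.$$

For seminorms this is only a normalization, and rescaling $R$ does not affect (1). Indeed, let $P$ be the orthogonal projection onto the null space of $R$, and scale $R$ so that $R(z)\ge\|z-Pz\|$. If $R(z)>R(x)$, put $t=R(x)/R(z)$. Then $w=Pz+t(z-Pz)$ satisfies $R(w)=R(x)$ and $\|z-w\|\le R(z)-R(x)$.

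For the $\ell^1$-norm, the nuclear norm and total variation on a graph, the resulting $\|W\|$ is polynomial in the dimension. A closed convex constraint $x\in K$ is covered by $R=\operatorname{dist}(\cdot,K)$ and $W=I$.

**Definition 2.** For $\tau>0$, the *defect* of $x$ is the least $\zeta$ for which (1) holds:

$$\zeta_\tau(x)=\sup\{\|z-x\|-\tau\|A(z-x)\|:R(z)\le R(x)\}\in[0,\infty].$$

The defect describes exactly the *ideally tuned* program, which is given the value $R(x)$ and minimizes $\|Az-y\|$ subject to $R(z)\le R(x)$. Any minimizer $\hat x$ satisfies $\|A(\hat x-x)\|\le\|e\|$, so $\|\hat x-x\|\le\tau\|e\|+\zeta_\tau(x)$. No smaller additive term is valid, because every feasible $z$ is a minimizer when $y=Az$.

Costs are measured in terms of

$$\kappa=\delta^{-2}\sqrt m\,(1+\|W\|)(1+\tau\|A\|)^2,$$

where the norms may be replaced throughout by upper bounds. A *basic operation* is a multiplication by $A$, $W$ or their transposes, an evaluation of $\operatorname{prox}_{\theta h}$ for some $\theta>0$, or an elementary vector operation.

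**Theorem 3 (Optimally stable decoders).** Let $A\in\mathbb R^{m\times N}$, let $R$ satisfy Assumption 1, and let $\tau>0$ and $0<\delta\le1$. There is a map $\Delta:\mathbb R^m\to\mathbb R^N$ with the following properties.

1. For all $y,y'\in\mathbb R^m$,
$$\|\Delta(y)-\Delta(y')\|\le(1+\delta)\tau\|y-y'\|.$$
2. For all $e\in\mathbb R^m$ and all $x$ with $\|x\|\le1$,
$$\|\Delta(Ax+e)-x\|\le(1+\delta)\tau\|e\|+\frac8\delta\,\zeta_\tau(x).$$
3. For all $y$ and $0<\epsilon\le1$, the vector $\Delta(y)$ can be computed to accuracy $\epsilon$ with a number of basic operations polynomial in $\kappa$ and $\log((2+\tau\|y\|)/\epsilon)$.

If $h$ is a seminorm, then $\Delta$ can be chosen so that property 2 holds for all $x\in\mathbb R^N$.

**Theorem 4 (Certified networks).** In the same setting, let $0<\epsilon\le1$ and $\ell=\log(2\kappa/\epsilon)$. One can construct a network

$$\mathcal N(y)=Q_n\,\sigma(Q_{n-1}\cdots\sigma(Q_0y))$$

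with a $1$-Lipschitz activation $\sigma$, depth $n=O(\delta^{-1}\kappa^4\ell^3)$ and width $O(\kappa^2\ell\,(m+N+M))$, such that

$$\prod_{t=0}^n\|Q_t\|\le(1+\delta)\tau$$

and, for all $e$ and all $\|x\|\le1$,

$$\|\mathcal N(Ax+e)-x\|\le(1+\delta)\tau\|e\|+\frac8\delta\,\zeta_\tau(x)+\epsilon.$$

The activation is described in Section 4.1. When $h$ is a multiple of the $\ell^1$-norm, it is entrywise soft thresholding.

### 2.2 Discussion

First, the factor $\tau$ is optimal in general. Let $R$ be the distance to a nonzero subspace $K$ on which $A$ is injective, and let $1/\tau$ be the least singular value of $A|_K$. Then $\zeta_\tau=0$ on $K$, and any decoder that is exact on the unit ball of $K$ has Lipschitz constant at least $\tau$. We do not claim optimality for every individual pair $(A,R)$.

Second, the decoder needs neither the noise level nor $R(x)$, and condition (1) never has to be verified. The parameter $\tau$ acts as a stability budget. The Lipschitz bound always holds, and the decoder is accurate on those signals that fit the budget.

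Third, the Lipschitz constant of the network does not depend on $\epsilon$. Its size, although polynomial, is far larger than in [20], and we have not optimized it. Proposition 11 gives a variant whose number of stages is independent of the dimensions.

Fourth, the theorems do not follow from robustness alone. A robust decoder that is available only as a black box cannot be made Lipschitz without losing a factor of about $\sqrt m$. We state this in a Euclidean analogue of the local filter model of [15].

**Proposition 5.** Suppose that a deterministic procedure receives $y\in\mathbb R^m$, evaluates a function $F:\mathbb R^m\to\mathbb R$ at no more than $q$ points, where $q\ge1$, and returns $\Delta^F(y)$. Suppose that $\Delta^F(y)=F(y)$ whenever $|F(z)-F(y)|\le\|z-y\|$ for all $z$. Then, for some $F$, the Lipschitz constant of $\Delta^F$ is at least $\sqrt{m/(2\log(4q))}-2$.

## 3 The counterflow restart scheme

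We fix

$$\omega=\delta/4,\qquad L=\frac{\tau}{1-\omega},\qquad B=LA,\qquad b=\|B\|.$$

The aim is to build a $1$-Lipschitz function of the rescaled measurements $u=Ly$.

A restart scheme normally gives each stage the previous estimate and a fresh copy of $u$. Perturbations then accumulate. Consider, for example,

$$x_j=\operatorname{argmin}_w\{\lambda_j|w|+\tfrac12(bw-u)^2+\tfrac12(w-x_{j-1})^2\},\qquad x_0=0,$$

in one dimension. For large $u$, the derivative of $x_k$ with respect to $u$ is $(1-(1+b^2)^{-k})/b$. This is at least $\sqrt k/2$ when $b=k^{-1/2}$.

We instead give $u$ only to the last and finest stage. Each stage passes an estimate forwards and modified measurements backwards. Given maps $C_1,\dots,C_k$ of $\mathbb R^m\times\mathbb R^N$ into itself, called *cells*, the *chain* with input $u$ is the system

$$(u_j,x_j)=C_j(u_{j+1},x_{j-1}),\quad j=1,\dots,k,\qquad x_0=0,\quad u_{k+1}=u. \tag{3}$$

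Its output is $D_k(u)=x_k$. We solve it by updating all cells in parallel.

> **Algorithm 1 (Counterflow iteration).** Input: $u$, cells $C_1,\dots,C_k$, number of sweeps $n$.
>
> 1. Set $(u_j^0,x_j^0)=0$ for $j=1,\dots,k$. For all $t$, set $x_0^t=0$ and $u^t_{k+1}=u$.
> 2. For $t=1,\dots,n$ and $j=1,\dots,k$, set $(u_j^t,x_j^t)=C_j(u_{j+1}^{t-1},x_{j-1}^{t-1})$.
>
> The state after $t$ sweeps is $\mathbf p^t=(u_j^t,x_j^t)_{j=1}^k$.

### 3.1 Well-posedness and stability

A map $C$ is *firmly nonexpansive* if

$$\|C(p)-C(p')\|^2+\|(C(p)-p)-(C(p')-p')\|^2\le\|p-p'\|^2.$$

Equivalently, $\|C(p)-C(p')\|^2\le\langle C(p)-C(p'),p-p'\rangle$. Proximal maps of closed proper convex functions have this property.

**Lemma 6.** Suppose that the cells are firmly nonexpansive.

(a) The system (3) has a unique solution $\mathbf p(u)$. For every integer $i\ge0$ and $t\ge2k^2i$, we have $\|\mathbf p^t-\mathbf p(u)\|\le2^{-i}\|\mathbf p(u)\|$.

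(b) The map $D_k$ is $1$-Lipschitz.

*Proof.* (a) Let $S$ be the linear map that replaces each block $(u_j,x_j)$ by $(u_{j+1},x_{j-1})$, inserting zeros at the two ends. Then $\|S\|\le1$ and $S^k=0$. One sweep is $T(\mathbf p)=\mathbf C(S\mathbf p+\iota u)$, where $\mathbf C$ applies the cells blockwise and $\iota$ places $u$ in the measurement slot of block $k$.

For two initial states, let $d^t=T^t(\mathbf p)-T^t(\mathbf p')$ and $f^t=d^t-Sd^{t-1}$. Firm nonexpansiveness gives

$$\|d^t\|^2+\|f^t\|^2\le\|Sd^{t-1}\|^2\le\|d^{t-1}\|^2.$$

Since $S^k=0$, we have $d^k=\sum_{t=1}^kS^{k-t}f^t$. Hence

$$\|d^k\|^2\le k\sum_{t=1}^k\|f^t\|^2\le k\big(\|d^0\|^2-\|d^k\|^2\big).$$

Thus $T$ is nonexpansive and $T^k$ is a contraction with factor $(1+1/k)^{-1/2}$. It follows that $T$ has a unique fixed point. The stated rate holds because $(1+1/k)^k\ge2$.

(b) Mark the solution for a second input $u'$ with primes. Since $C_j$ is nonexpansive,

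$$\|x_j-x_j'\|^2-\|u_{j+1}-u'_{j+1}\|^2\le\|x_{j-1}-x'_{j-1}\|^2-\|u_j-u_j'\|^2.$$

For $j=1$ the right-hand side is at most zero. By induction, $\|x_k-x_k'\|^2-\|u-u'\|^2\le0$. ∎

### 3.2 Smoothing and the choice of cells

Set

$$\gamma=\frac{4(1+b)}\omega,\qquad\nu=\frac{4(1+\gamma\|W\|)}\omega,\qquad\Gamma=3\nu\sqrt m\,(1+b),$$

so that $1\le\Gamma=O(\kappa)$. The cells will be gradient steps for smoothed versions of

$$\Phi(u,z)=\gamma R(z)+\nu\|u-Bz\|_1,$$

which is jointly convex in the measurements and the signal. For a fixed signal $x$ with finite defect, define

$$p^\star=(Bx,x),\qquad\xi=\frac{2\zeta_\tau(x)}\omega,\qquad E(u,z)=\|z-x\|^2-\|u-Bx\|^2.$$

The indefinite form $E$ is positive when the error in the estimate exceeds the error in the measurements. The next lemma shows that $\Phi$ grows linearly in that region.

**Lemma 7.** If $E(u,z)>\xi^2$, then $\Phi(u,z)-\Phi(p^\star)\ge\|z-x\|$.

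*Proof.* Let $a=\|z-x\|$ and $d=\|u-Bz\|$. The hypothesis gives $a>0$, $\|u-Bx\|\le a$ and $\zeta_\tau(x)\le\omega a/2$.

Suppose that $d\ge\omega a/4$. Since $R$ is $\|W\|$-Lipschitz,

$$\Phi(u,z)-\Phi(p^\star)\ge\nu d-\gamma\|W\|a\ge a.$$

Suppose instead that $d<\omega a/4$. By Assumption 1, there is $w$ with $R(w)\le R(x)$ and $\|z-w\|\le(R(z)-R(x))_+$. Since $\tau A=(1-\omega)B$,

$$
\begin{aligned}
a&\le\|z-w\|+(1-\omega)\|B(w-x)\|+\zeta_\tau(x)\\
&\le(1+b)(R(z)-R(x))_++(1-\omega)(a+d)+\omega a/2.
\end{aligned}
$$

Here we used $\|B(z-x)\|\le a+d$. Hence $(1+b)(R(z)-R(x))_+\ge\omega a/4>0$. This gives $\gamma(R(z)-R(x))\ge a$, and the claim follows. ∎

Write $\Phi(p)=\Psi(Vp)$, where

$$V(u,z)=\big(\gamma Wz,\ \nu\sqrt m\,(u-Bz)\big),\qquad\Psi(v,w)=\gamma h(v/\gamma)+\|w\|_1/\sqrt m.$$

The function $\Psi$ is $\sqrt2$-Lipschitz, and $\|V\|\le2\nu\sqrt m(1+b)\le\Gamma/\sqrt2$. In particular, $\Phi$ is $\Gamma$-Lipschitz. For $\mu>0$, define

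$$G_\mu(p)=p-\Gamma^{-2}V^\top\big(Vp-\operatorname{prox}_{\mu\Psi}(Vp)\big).$$

**Lemma 8.** The map $G_\mu$ has the following properties.

(a) It is firmly nonexpansive. More precisely, $G_\mu(p)=U^\top\sigma_\mu(Up)$, where $U^\top U=I$ and

$$U=\begin{pmatrix}V/\Gamma\\(I-V^\top V/\Gamma^2)^{1/2}\end{pmatrix},\qquad\sigma_\mu(v,w)=\big(\Gamma^{-1}\operatorname{prox}_{\mu\Psi}(\Gamma v),\,w\big).$$

(b) For all $p$, $\|G_\mu(p)-p\|\le\mu/\Gamma$.

(c) If $\|q-p\|\le\mu/\Gamma$, then

$$\|G_\mu(p)-p^\star\|^2-\|p-p^\star\|^2\le-\frac{\mu}{\Gamma^2}\Big(2\big(\Phi(q)-\Phi(p^\star)\big)-5\mu\Big).$$

*Proof.* The formulas in (a) follow by multiplying out. The map $\sigma_\mu$ is firmly nonexpansive. So, with $d=\sigma_\mu(Up)-\sigma_\mu(Up')$,

$$\|U^\top d\|^2\le\|d\|^2\le\langle d,U(p-p')\rangle=\langle U^\top d,p-p'\rangle.$$

This proves (a).

Let $\Psi_\mu(v)=\min_w\{\Psi(w)+\|w-v\|^2/(2\mu)\}$ be the Moreau envelope. It is convex, with gradient $(v-\operatorname{prox}_{\mu\Psi}(v))/\mu$. Because $\Psi$ is $\sqrt2$-Lipschitz, we have $\|\nabla\Psi_\mu\|\le\sqrt2$ and $\Psi-\mu\le\Psi_\mu\le\Psi$. Therefore $G_\mu(p)=p-\lambda g$, where $\lambda=\mu/\Gamma^2$ and $g=\nabla(\Psi_\mu\circ V)(p)$ has norm at most $\Gamma$. This proves (b).

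By convexity,

$$\langle g,p-p^\star\rangle\ge\Phi(p)-\mu-\Phi(p^\star)\ge\Phi(q)-\Phi(p^\star)-2\mu.$$

The left-hand side of (c) equals $-2\lambda\langle g,p-p^\star\rangle+\lambda^2\|g\|^2$, and $\lambda^2\|g\|^2\le\lambda\mu$. This proves (c). ∎

### 3.3 Error bound

We now choose the cells by reducing the smoothing parameter geometrically:

$$r_j=\Big(1+\frac1{5\Gamma^2}\Big)^{-j/2},\qquad\mu_j=\frac{r_j}5,\qquad C_j=G_{\mu_j}. \tag{4}$$

This schedule does not depend on the signal, its defect or the noise.

**Theorem 9 (Error bound for the chain).** With the cells (4), for all $u\in\mathbb R^m$ and $\|x\|\le1$,

$$\|D_k(u)-x\|^2\le\|u-Bx\|^2+r_k^2+\Big(\frac{2\zeta_\tau(x)}\omega\Big)^2.$$

*Proof.* We may assume that the defect is finite. For the solution of (3), put $E_j=E(u_{j+1},x_j)$. We show by induction that $E_j\le r_j^2+\xi^2$. The case $j=k$ is the theorem.

Since $x_0=0$, we have $E_0\le\|x\|^2\le r_0^2$. Assume the claim for $j-1$, and suppose that $E_j>r_j^2+\xi^2$. Let $p=(u_{j+1},x_{j-1})$ and $q=(u_{j+1},x_j)$. Since $C_j(p)=(u_j,x_j)$, expanding both sides gives

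$$E_j-E_{j-1}=\|C_j(p)-p^\star\|^2-\|p-p^\star\|^2. \tag{5}$$

By Lemma 8(b), $\|q-p\|\le\mu_j/\Gamma$. By Lemma 7, $\Phi(q)-\Phi(p^\star)\ge\|x_j-x\|\ge r_j$. Lemma 8(c) now yields

$$E_j-E_{j-1}\le-\frac{r_j^2}{5\Gamma^2}=r_j^2-r_{j-1}^2.$$

Hence $E_j\le r_j^2+\xi^2$, which is a contradiction. ∎

To obtain one exact decoder, we need $D_k$ to converge at every input, including those far from the measurements of any structured signal.

**Lemma 10.** With the cells (4), the maps $D_k$ converge to a $1$-Lipschitz map $D$. For all $u$ and $k\ge1$,

$$\|D(u)-D_k(u)\|\le3\Gamma r_k,\qquad\|\mathbf p(u)\|\le\sqrt k\,(\|u\|+5\Gamma).$$

*Proof.* Cell $j$ moves its argument by at most $\mu_j/\Gamma$. With $c=1/(5\Gamma^2)\le1/5$, we have for every $k\ge0$

$$\sum_{j>k}\frac{\mu_j}\Gamma=\frac{r_k}{5\Gamma}\cdot\frac{\sqrt{1+c}+1}{c}\le2.1\,\Gamma r_k. \tag{6}$$

The case $k=0$ shows that every solution of (3) has $\|x_j\|\le2.1\Gamma$ and $\|u_j-u\|\le2.1\Gamma$. This gives the second estimate.

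In a chain of length $j\ge2$, the first $j-1$ equations form a chain with input $u_j$. Thus $x_{j-1}=D_{j-1}(u_j)$. By Lemma 6(b),

$$\|D_j(u)-D_{j-1}(u)\|\le\|x_j-x_{j-1}\|+\|u_j-u\|\le\sqrt2\,\mu_j/\Gamma.$$

Summing over $j>k$ and using (6) gives the first estimate. A limit of $1$-Lipschitz maps is $1$-Lipschitz. ∎

If each cell may solve a strongly convex problem, the chain can be much shorter. The hypothesis below is the stronger, signed form of (1) on which the restart schemes of [10, 20] are based. This result is not needed for the main theorems.

**Proposition 11 (Short chains).** Let $R$ be any closed proper convex function, and let $\gamma_0>0$. Put $\bar r_j=(1+\omega^2/4)^{-j/2}$ and $\lambda_j=\omega\bar r_j/2$. Define $C_j(u,z)=(Bw,w)$, where $w$ minimizes

$$\lambda_j\gamma_0R(w)+\tfrac12\|Bw-u\|^2+\tfrac12\|w-z\|^2.$$

Then $D_k$ is $1$-Lipschitz. Suppose that $\|x\|\le1$, $R(x)<\infty$ and

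$$\|z-x\|\le\tau\|A(z-x)\|+\gamma_0(R(z)-R(x))+\zeta\qquad\text{for all }z.$$

Then $\|D_k(u)-x\|^2\le\|u-Bx\|^2+\bar r_k^2+(2\zeta/\omega)^2$ for all $u$.

*Proof.* The cell $C_j$ is the proximal map of the function equal to $\lambda_j\gamma_0R(z)$ on $\{u=Bz\}$ and to $+\infty$ elsewhere. So Lemma 6 applies.

We repeat the induction in Theorem 9. Suppose that $E_j>\bar r_j^2+(2\zeta/\omega)^2$, and let $a=\|x_j-x\|$ and $d=\|u_{j+1}-Bx_j\|$. Then

$$\gamma_0(R(x_j)-R(x))\ge a-(1-\omega)(a+d)-\zeta\ge\omega\bar r_j/2-d.$$

By (5) and the strong convexity of the proximal problem,

$$
\begin{aligned}
E_j-E_{j-1}&\le-2\lambda_j\gamma_0(R(x_j)-R(x))-d^2\\
&\le-\lambda_j\omega\bar r_j+\lambda_j^2=\bar r_j^2-\bar r_{j-1}^2.
\end{aligned}
$$

This gives the same contradiction as before. ∎

## 4 Unrolling

An approximation of a Lipschitz map need not have the same Lipschitz constant, so it is not enough to stop Algorithm 1 after many sweeps. We average its outputs over time instead.

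### 4.1 The class of neural networks

A *proximal network* of depth $n$ is a map

$$\mathcal N(y)=Q_n\,\sigma(Q_{n-1}\cdots\sigma(Q_0y)),$$

where the $Q_t$ are matrices and $\sigma$ acts separately on fixed blocks of coordinates. On each block it is the identity, entrywise soft thresholding, or a map $v\mapsto c^{-1}\operatorname{prox}_{\theta h}(cv)$ with $c,\theta>0$. There are no biases and no skip connections. Since $\sigma$ is $1$-Lipschitz, the product $\prod_t\|Q_t\|$ bounds the Lipschitz constant of $\mathcal N$.

If $h$ is a multiple of the $\ell^1$-norm, every block is soft thresholding, possibly with threshold zero. The same function is then also computed by a ReLU network, with biases, of twice the width.

### 4.2 Counterflow networks

**Theorem 12 (Unrolled counterflow iteration).** Let $0\le n_0<n$. Run Algorithm 1 with the cells (4) and input $u=Ly$. Then

$$\mathcal N(y)=\frac1{n-n_0}\sum_{t=n_0+1}^nx_k^t$$

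is a proximal network of depth $n$ and width $m+N+k(M+2m+N)$, with

$$\prod_{t=0}^n\|Q_t\|\le L\sqrt{\frac n{n-n_0}}.$$

*Proof.* Let $s^t=0$ for $t\le n_0$, and $s^t=(t-n_0)^{-1/2}\sum_{i=n_0+1}^tx_k^i$ for $t>n_0$. With $l=t-n_0\ge1$,

$$s^t=\sqrt{1-1/l}\;s^{t-1}+\sqrt{1/l}\;x_k^t.$$

So for every $t$, the vector $s^t$ is obtained from $(s^{t-1},x_k^t)$ by a linear map of norm at most one.

The network carries the state

$$\mathbf z^t=\big(\sqrt{n-t}\;u,\ \mathbf p^t,\ s^{t-1}\big).$$

The step from $\mathbf z^{t-1}$ to $\mathbf z^t$ has two parts. The first is

$$\mathbf z^{t-1}\longmapsto\big(\sqrt{n-t}\;u,\ S\mathbf p^{t-1}+\iota u,\ s^{t-1}\big).$$

It is realized by three linear maps, which have disjoint inputs and disjoint outputs:

- The first register $v$ is sent to the pair $(\sqrt{n-t}\,v,\ v)/\sqrt{n-t+1}$, which fills the new first register and the slot $\iota$. This is an isometry.
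- The entries of $\mathbf p^{t-1}$ other than $x_k^{t-1}$ are shifted by $S$, which discards $u_1^{t-1}$.
- The pair $(s^{t-2},x_k^{t-1})$ is sent to $s^{t-1}$.

Hence the first part has norm at most one.

The second part applies the cells to the middle register. By Lemma 8(a), it has the form $\mathbf U^\top\sigma(\mathbf U\,\cdot)$, where $\mathbf U=\operatorname{diag}(I,U,\dots,U,I)$ is an isometry and $\sigma=(\mathrm{id},\sigma_{\mu_1},\dots,\sigma_{\mu_k},\mathrm{id})$. Since $\Psi$ is a sum of functions of separate blocks, $\sigma$ has the form required in Section 4.1. The matrix $U$ has $M+2m+N$ rows, which gives the stated width.

The input map $y\mapsto\mathbf z^0$ has norm $L\sqrt n$. The output map $\mathbf z^n\mapsto s^n/\sqrt{n-n_0}$ has norm at most $(n-n_0)^{-1/2}$. Multiplying adjacent linear maps together completes the construction. ∎

## 5 Final arguments

Since $\omega=\delta/4\le1/4$, we have

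$$L\le\frac L{\sqrt{1-\omega}}\le(1+2\omega)L\le(1+\delta)\tau,\qquad\frac2\omega=\frac8\delta. \tag{7}$$

*Proof of Theorem 3.* Let $\Delta_1(y)=D(Ly)$. By Lemma 10, this map is $L$-Lipschitz. Letting $k\to\infty$ in Theorem 9 gives, for $\|x\|\le1$,

$$\|\Delta_1(y)-x\|\le L\|y-Ax\|+\frac2\omega\zeta_\tau(x). \tag{8}$$

Together with (7), this proves properties 1 and 2.

For property 3, let $\ell'=\log(\kappa(2+\tau\|y\|)/\epsilon)$. Some $k=O(\kappa^2\ell')$ satisfies $3\Gamma r_k\le\epsilon/2$. By Lemmas 6(a) and 10, $O(k^2\ell')$ sweeps compute $D_k(Ly)$ to accuracy $\epsilon/2$. Each sweep takes $O(k)$ basic operations.

Now suppose that $h$ is a seminorm. Every cell fixes the origin, so $\Delta_1(0)=0$. For $\alpha>0$, let $\Delta_\alpha(y)=\alpha\Delta_1(y/\alpha)$. This map is $L$-Lipschitz, and $\|\Delta_\alpha(y)\|\le L\|y\|$.

We claim that if $\alpha\ge2L\|y\|/\omega$, then $\Delta_\alpha(y)$ satisfies the bound (8) for every $x\in\mathbb R^N$. For $\|x\|\le\alpha$ this follows from the positive homogeneity of $\zeta_\tau$. If $\|x\|>\alpha$, then $L\|y\|\le\omega\|x\|/2$. Taking $z=0$ in Definition 2 gives

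$$\|x\|\le\tau\|Ax\|+\zeta_\tau(x)\le\tau\|y-Ax\|+\frac\omega2\|x\|+\zeta_\tau(x).$$

Therefore

$$\|\Delta_\alpha(y)-x\|\le\Big(1+\frac\omega2\Big)\|x\|\le\frac{2+\omega}{2-\omega}\big(\tau\|y-Ax\|+\zeta_\tau(x)\big).$$

The claim follows because $(2+\omega)/(2-\omega)\le1/(1-\omega)\le2/\omega$.

It remains to interpolate slowly between scales. Let $\alpha_i=\exp(i/\omega)$ for $i\in\mathbb Z$. For $y\ne0$, put $t=\omega\log(2L\|y\|/\omega)$ and $i=\lceil t\rceil$, and define

$$\Delta(y)=(i-t)\,\Delta_{\alpha_i}(y)+(1-i+t)\,\Delta_{\alpha_{i+1}}(y),\qquad\Delta(0)=0.$$

Both scales are at least $2L\|y\|/\omega$, so $\Delta$ satisfies (8) for all $x$. The map is continuous, including at the origin and where $t$ is an integer. Since $\|\nabla t\|=\omega/\|y\|$, its local Lipschitz constant away from the origin is at most

$$L+\frac\omega{\|y\|}\cdot2L\|y\|=(1+2\omega)L.$$

Integrating along segments and using (7) gives property 1.

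Finally, evaluating $\Delta(y)$ requires two evaluations of $\Delta_1$, at points of norm at most $\omega/(2L)$, to accuracy $\min\{1,\epsilon/\alpha_{i+1}\}$. Since $\alpha_{i+1}\le\exp(2/\omega)\cdot2L\|y\|/\omega$ and $1/\omega\le4\kappa$, property 3 still holds. ∎

*Proof of Theorem 4.* Choose $k=O(\kappa^2\ell)$ with $r_k\le\epsilon/2$. By Lemmas 6(a) and 10, there is a positive integer $n_0=O(k^2\ell)$ such that $\|x_k^t-D_k(u)\|\le\epsilon/2$ whenever $t\ge n_0$ and $\|u\|\le b$. Take the network of Theorem 12 with $n=\lceil n_0/\omega\rceil$. It has the stated size, and by (7) its norm product is at most $(1+\delta)\tau$.

For $\|x\|\le1$, Theorem 9 with $u=Bx$ gives $\|\mathcal N(Ax)-x\|\le8\zeta_\tau(x)/\delta+\epsilon$. The Lipschitz bound extends this to $Ax+e$. ∎

*Proof of Proposition 5.* Let $H=\sqrt{m/(8\log(4q))}-1$. We may assume that $H>0$. The functions $F_y^\pm(z)=\pm(H-\|z-y\|)_+$ are $1$-Lipschitz, so the procedure returns $\pm H$ when run on $F_y^\pm$ at the point $y$.

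Choose $y$ uniformly from $m^{-1/2}\{1,\dots,4m\}^m$ and, independently, $v$ uniformly from $\{\pm m^{-1/2}\}^m$. Put $y'=y+v$. Let $F=F_y^-$ on the half-space where $\|z-y\|\le\|z-y'\|$, and $F=F_{y'}^+$ elsewhere.

If $F(z)\ne F_y^-(z)$, then $\|z-y\|\le H+1$ and $\langle z-y,v\rangle\ge1/2$. For fixed $y$ and $z$, Hoeffding's inequality bounds the probability of this event by $\exp(-m/(8(H+1)^2))=1/(4q)$. The queries made on $F_y^-$ at $y$ do not depend on $v$. So, except with probability $1/4$, none of them distinguishes $F$ from $F_y^-$, and $\Delta^F(y)=-H$.

The law of $(y',v)$ is within total variation distance $1/4$ of the law of $(y,v)$. The symmetric argument therefore gives $\Delta^F(y')=H$, except with probability $1/2$. Both equalities hold for some outcome. Since $\|y-y'\|=1$, the Lipschitz constant of $\Delta^F$ is then at least $2H$. ∎

## 6 Examples

### 6.1 Analysis-sparse models

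Let $R(x)=\|\Omega x\|_1$, where $\Omega\in\mathbb R^{M\times N}$ satisfies $\|\Omega x\|\ge\|x\|$. Assumption 1 holds with $W=\sqrt M\,\Omega$ and $h=\|\cdot\|_1/\sqrt M$. Assume the robust null space property: for some $0<\rho<1$ and $\beta>0$,

$$\|(\Omega v)_J\|\le\frac\rho{\sqrt s}\|(\Omega v)_{J^c}\|_1+\beta\|Av\|\qquad\text{for all }v\text{ and all }|J|\le s.$$

Let $\chi(x)$ be $s^{-1/2}$ times the $\ell^1$-distance from $\Omega x$ to the set of $s$-sparse vectors.

We bound the defect by the standard argument [12, Ch. 4]. Suppose that $R(z)\le R(x)$, and put $v=\Omega(z-x)$ and $a=\beta\|A(z-x)\|$. If $J$ indexes the $s$ largest entries of $\Omega x$ in modulus, then

$$\|v_{J^c}\|_1\le\|v_J\|_1+2\sqrt s\,\chi(x),\qquad\|v_J\|_1\le\rho\|v_{J^c}\|_1+\sqrt s\,a.$$

Hence $\|v\|_1\le2\sqrt s\,(a+2\chi(x))/(1-\rho)$. Applying the null space property to the $s$ largest entries of $v$, and bounding the remaining entries by $\|v\|_1/\sqrt s$ in Euclidean norm, gives

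$$\|z-x\|\le\|v\|\le\frac{2\|v\|_1}{\sqrt s}+a\le\frac{5a+8\chi(x)}{1-\rho}.$$

Theorem 3, with $\tau=5\beta/(1-\rho)$ and $\delta=1$, yields a $10\beta/(1-\rho)$-Lipschitz decoder such that

$$\|\Delta(Ax+e)-x\|\le\frac{10\beta\|e\|+64\chi(x)}{1-\rho}\qquad\text{for all }x,e.$$

Neither constant depends on the dimensions or on the redundancy of $\Omega$. Theorem 4 gives the corresponding soft-thresholding network.

### 6.2 Gaussian measurements and the phase transition

Let $h$ be a norm, and let $A$ have independent $N(0,1/m)$ entries. Let $\mathcal D(x)$ be the set of unit vectors in the cone generated by $\{z-x:R(z)\le R(x)\}$, and let $w(x)$ be its Gaussian width. Gordon's theorem [13], in the form given in [25], states that

$$\inf_{v\in\mathcal D(x)}\|Av\|\ge\frac{\sqrt{m-1}-w(x)-t}{\sqrt m}$$

with probability at least $1-\exp(-t^2/2)$.

Fix $0<\eta<1/2$, and take $\tau=1/\eta$ and $\delta=1$. The decoder is $2/\eta$-Lipschitz for every realization of $A$. For each $x$ with

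$$m\ge\frac{(w(x)+1)^2}{(1-2\eta)^2},$$

the choice $t=\eta\sqrt m$ shows that $\zeta_\tau(x)=0$ with probability at least $1-\exp(-\eta^2m/2)$. On this event, $\Delta(Ax)=x$.

Minimizing $R$ subject to $Az=Ax$ fails with probability at least $1-p$ when $m\le w(x)^2-\sqrt{8N\log(4/p)}$ [1]. So, when $m$ is proportional to $N$, a dimension-free Lipschitz constant is available at every sampling rate above the phase transition of the convex program.

### 6.3 Regression with random noise

For random noise, penalized least squares often has error much smaller than $\tau\|e\|$. This gain can be kept. Let $R$ and $h$ be norms, and let $\hat x(y)$ minimize $\frac12\|y-Az\|^2+\lambda R(z)$, where $\lambda>0$. Monotonicity of $\partial R$ gives

$$\|A\hat x(y)-A\hat x(y')\|^2\le\langle y-y',A\hat x(y)-A\hat x(y')\rangle.$$

Thus the fitted values are $1$-Lipschitz in $y$, as is well known for the Lasso [24]. The estimator $\tilde x(y)=\Delta(A\hat x(y))$ is therefore $(1+\delta)\tau$-Lipschitz, and

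$$\|\tilde x(y)-x\|\le(1+\delta)\tau\|A(\hat x(y)-x)\|+\frac8\delta\zeta_\tau(x).$$

Any bound on the prediction error of the convex estimator thus becomes a bound on the estimation error of a globally Lipschitz one.

## 7 Conclusions

For seminorm regularizers and convex constraints, robustness at individual signals can be converted in polynomial time into stability at all inputs, with essentially the same constant. A feedforward network can carry this out, and the product of its weight norms certifies the bound.

Three questions remain. The first is the least size of such a network, since our polynomial bounds are too large for direct use. The second concerns norms other than the Euclidean one, where the quadratic identity (5) is not available. The third concerns learning. Lemma 6 holds for arbitrary firmly nonexpansive cells, so they can be trained without losing the stability guarantee. We do not know when trained cells recover signals that convex regularization does not.
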